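# Limits of the Frank-Wolfe Rank-Accuracy Tradeoff for Matrix Completion with a (Nearly) Optimal Rank-One Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** For matrix completion over a nuclear norm ball of radius $\delta$, the Frank-Wolfe method reaches optimality gap $O(\delta^2/r)$ at rank $r$. Freund, Grigas and Mazumder introduced in-face directions in order to improve this tradeoff. We study how much improvement can be guaranteed when rank one suffices. First, we construct instances with a unique optimal solution, of rank one, on which every in-face method (with the standard initialization and exact computations) must pass through rank $r$ before its gap falls below $\delta^2/(4r)$. Second, assuming the Almost-Exponential Time Hypothesis, we show for every $\eta>0$ that no deterministic polynomial-time algorithm of any kind can guarantee gap $\delta^2/(r(\ln r)^{1+\eta})$, or gap $\delta^2/(r(\ln n)^{\eta})$ on $n\times n$ instances, at rank $r$. This holds even if some rank-one matrix has gap $\delta^2/r^p$, for any fixed $p$. Third, we give a randomized quasi-polynomial-time method whose expected excess over the best rank-one matrix is smaller than $\delta^2/r$ by any prescribed polylogarithmic factor, provided $r$ exceeds that factor. Both lower bounds use noisy data and adversarial observation patterns.

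## 1 Introduction

Suppose that the entries of $X\in\mathbb R^{m\times n}$ are observed on an index set $\Omega$. A standard way to fit a low-rank matrix to these observations is to solve

$$
f^*:=\min_{Z\in\mathbb R^{m\times n}}\ f(Z):=\frac12\sum_{(i,j)\in\Omega}(Z_{ij}-X_{ij})^2\quad\text{s.t.}\quad \|Z\|_{N1}\le\delta , \tag{1}
$$

where $\|\cdot\|_{N1}$ is the nuclear norm. The iterates of the Frank-Wolfe method on (1) satisfy

$$
f(Z^k)-f^*\le\frac{8\delta^2}{k+3}\qquad\text{and}\qquad \operatorname{rank}(Z^k)\le k+1 , \tag{2}
$$

see [9, 13]. Freund, Grigas and Mazumder [9] asked whether a modified method can keep the first bound and improve the second. They proposed mixing regular Frank-Wolfe steps with *in-face* steps, which stay in the minimal face of the current iterate. In their experiments several versions of this method kept the rank close to that of the optimal solution throughout. Their rank bound [9, Proposition 2] improves on (2) according to the number of in-face steps that happen to be accepted.

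Without some assumption on the instance, the question has an easy answer. Define

$$
g(r):=\min\{f(Z)-f^*:\ \|Z\|_{N1}\le\delta,\ \operatorname{rank}(Z)\le r\}.
$$

If $X=(\delta/n)I$ is fully observed and $n=2r$, then $g(r)\ge\delta^2/(8r)$. This is the classical type of lower bound [13]. However, that instance has no good low-rank solution, and in-face directions were designed for instances that have one. We therefore consider the most favorable case, in which $g(1)$ is zero or very small.

Several methods control the rank under additional assumptions or with stronger subproblems. Cheung and Li [6] develop rank-drop steps. Allen-Zhu et al. [2] use several singular vectors per iteration and assume strong convexity. On the spectrahedron, Qi et al. [19] stay within the optimal rank using a nonconvex oracle, with linear convergence under quadratic growth and strict complementarity. Garber [10] gives an example in which neither a regular step nor an away step yields a linear decrease.

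On the complexity side, Gillis and Glineur [11] show that rank-one approximation with missing data is NP-hard at accuracy $2^{-12}(mn)^{-7}$, when the output must also have rank one. Hardt et al. [12] and Chawin and Haviv [5] allow a larger output rank and an entrywise error. Musco et al. [18] give conditional rank lower bounds in terms of the communication complexity of $\Omega$. To our knowledge, none of these results gives a lower bound close to (2) on instances where $g(1)$ is small.

**Two obstructions to low rank.** The first obstruction is geometric. The gradient can confine an in-face method to a face that contains no good point, until the iterate has the largest rank available in that face. A different algorithm can avoid this particular trap. The second obstruction is computational: locating the good low-rank matrix can encode a satisfiability problem. The main work is to show that a rank allowance of $r$ then buys almost nothing beyond the factor $1/r$ that the Frank-Wolfe method already obtains.

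### 1.1 Organization/Results

In Section 2 we show that (2) is optimal within a factor of 32 for the maximum rank of in-face methods, even when the optimal solution is unique and has rank one (Theorem 1). This assumes the initialization of [9] and exact computations, but no complexity hypothesis.

In Section 3 we treat all deterministic polynomial-time algorithms, on instances with $g(1)\le\delta^2/r^p$. Under the Almost-Exponential Time Hypothesis, they cannot improve (2) by a factor $(\ln n)^\eta$, or by a factor $(\ln r)^{1+\eta}$, for any $\eta>0$ (Theorem 2). Corollary 1 restates this as an answer to the question of [9].

In Section 4 we show that polylogarithmic improvements are possible in quasi-polynomial time (Theorem 3). The running time bound in Theorem 2 is thus of the right type, and it cannot be replaced by NP-hardness unless NP has quasi-polynomial-time algorithms.

### 1.2 Notation

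The trace inner product is $A\bullet B$, and $[A,B]:=AB-BA$. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|$ is the Euclidean or spectral norm. The matrix $Z_\Omega$ agrees with $Z$ on $\Omega$ and is zero elsewhere, so $\nabla f(Z)=(Z-X)_\Omega$. For a random matrix $A$ we write $\|A\|_{L2}:=(\mathbb E\|A\|_F^2)^{1/2}$. Scaling $X$ and $\delta$ together scales all gaps by the square of the factor, so we take $\delta=1$ in the proofs.

## 2 A Rank Barrier for In-Face Methods

We use So's description of the faces of the nuclear norm ball ([20]; see [9, Theorem 3]). If $\bar Z$ has thin SVD $UDV^T$ and nuclear norm $\delta$, then its minimal face is $\{UMV^T: M\succeq0,\ \operatorname{Tr}M=\delta\}$.

Call a feasible sequence $Z^0,Z^1,\dots$ an *in-face run* if $Z^0$ minimizes $\nabla f(0)\bullet Z$ over the ball, and each $Z^{k+1}$ lies either

- in the minimal face of $Z^k$, or
- on the segment from $Z^k$ to a minimizer of $\nabla f(Z^k)\bullet Z$ over the ball.

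This covers Algorithms 1–3 of [9] with the initialization used there. It allows any step-sizes, any acceptance parameters and any in-face directions, including full optimization over the face.

**Theorem 1.** *For every $r\ge1$ there is an instance of (1) with $m=n=O(r^2)$ that has the following properties.*

*(i) The optimal solution $Z^*$ is unique and has rank one, and the largest singular value of $\nabla f(Z^*)$ is simple.*

*(ii) In every in-face run, any iterate with $f(Z^k)-f^*<\delta^2/(4r)$ is preceded by an iterate of rank at least $r$.*

By (2), the regular Frank-Wolfe method reaches this accuracy with all ranks below $32r$.

**Proof:** *The pattern.* There are $4r$ core indices, arranged in $r$ groups of four, and $N:=(100r)^2$ tail indices. Let $\Omega$ be the symmetric set consisting of

- all pairs of core indices, except positions $(1,3),(3,1),(2,4),(4,2)$ inside each group;
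- all pairs of equal or consecutive tail indices;
- all pairs between the last group and the first tail index.

Let $T$ be the $0/1$ matrix of the excluded core positions. On group $j$ use the orthonormal basis

$$
h_0^j=\tfrac12(1,1,1,1),\quad h_1^j=\tfrac12(1,1,-1,-1),\quad h_2^j=\tfrac12(1,-1,1,-1),\quad h_3^j=\tfrac12(1,-1,-1,1),
$$

and put $H_i^j:=h_i^j(h_i^j)^T$. The matrix $\sum_i c_iH_i^j$ has the value $(c_0-c_1+c_2-c_3)/4$ at each excluded position of group $j$.

Let $U:=[h_0^1,\dots,h_0^r]$ and let $\mathcal W$ be its range. Then

$$
\mathcal F:=\{UMU^T:\ M\succeq0,\ \operatorname{Tr}M=1\}
$$

is a face of the unit ball. Write $\operatorname{Diag}(M)$ for the diagonal part of $M$. For $Z=UMU^T$ we have

$$
Z_\Omega U=U\big(M-\tfrac14\operatorname{Diag}(M)\big),\qquad \|Z_\Omega\|_F^2=\|M\|_F^2-\tfrac14\sum_jM_{jj}^2\ge\tfrac34\|M\|_F^2 . \tag{3}
$$

*The optimal solution.* Let $b_j:=h_1^j$ for $j\le r$, and let $b_{r+1},\dots,b_{r+N}$ be the tail coordinate vectors. Put $\nu:=100r+N$ and $a:=25/\nu$. Define the unit vector $z:=\sum_iz_ib_i$, where $z_i:=10/\sqrt\nu$ for $i\le r$ and $z_i:=1/\sqrt\nu$ otherwise. Set $Z^*:=zz^T$.

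The core block of $Z^*_\Omega$ equals that of $Z^*+aT$. Every $b_i$ is orthogonal to $\mathcal W$, and $TU=U$. Hence

$$
Z^*_\Omega U=aU,\qquad \|Z^*_\Omega\|_F^2\le\frac{(100r)^2+200+3N}{\nu^2}\le\frac a5 . \tag{4}
$$

*The data.* Let $d_i:=b_i/z_i-b_{i+1}/z_{i+1}$ and $L_1:=\sum_{i<r+N}d_id_i^T$. Define

$$
L_2:=L_1+\sum_{j\le r}\Big((b_j^TL_1b_j+1)H_2^j+H_3^j\Big).
$$

The added terms cancel $L_1$ at the excluded positions, so $L_2$ is supported on $\Omega$. It is positive semidefinite with kernel $\mathcal W\oplus\mathbb Rz$. Let $s$ be its least positive eigenvalue, and set

$$
L:=\frac{36}{as}L_2+\frac a4\sum_{j\le r}(H_0^j+H_3^j),\qquad \lambda:=\|L\|+3,\qquad X:=Z^*+\lambda I-L .
$$

The matrix $L$ is supported on $\Omega$ and is positive semidefinite with kernel $\mathbb Rz$. It satisfies $LU=(a/4)U$. Expanding $f$ gives

$$
f(Z)-f(Z^*)=(\lambda I-L)\bullet(Z^*-Z)+\tfrac12\|(Z-Z^*)_\Omega\|_F^2 .
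$$

Since $\lambda I-L$ is positive definite with simple top eigenvector $z$, the first term is positive at every feasible $Z\ne Z^*$. This proves (i). Together with (3) and (4), it also gives

$$
f(Z)-f^*\ge\tfrac12\|Z_\Omega\|_F^2-a\ge\frac3{8r}-a\ge\frac1{4r}\qquad\text{for all }Z\in\mathcal F. \tag{5}
$$

*The run stays in $\mathcal F$.* Let $Z=UMU^T\in\mathcal F\cup\{0\}$ have rank less than $r$. Put $E:=(Z^*-Z)_\Omega$, so that $\|E\|\le2$. The matrix $-\nabla f(Z)=\lambda I-L+E$ is positive definite. By (3) and (4) it leaves $\mathcal W$ invariant, and hence also $\mathcal W^\perp$.

On $\mathcal W$ it acts as $(\lambda+\frac34a)I-M+\frac14\operatorname{Diag}(M)$. Testing a null vector of $M$ shows that it has an eigenvalue of at least $\lambda+\frac34a$ there.

A unit vector in $\mathcal W^\perp$ has the form $x=\beta z+y$ with $y\perp\ker L_2$. By (4), $z^TEz=\|Z^*_\Omega\|_F^2-a\operatorname{Tr}M\le a/5$. Therefore

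$$
x^T(E-L)x\le\frac a5+6\|y\|-\frac{36}a\|y\|^2\le\frac a5+\frac a4<\frac34a .
$$

The top eigenspace of $-\nabla f(Z)$ thus lies in $\mathcal W$, and every solution of the linear subproblem at $Z$ lies in $\mathcal F$.

It follows that $Z^0\in\mathcal F$, and that a regular step from a point of $\mathcal F$ of rank less than $r$ stays in $\mathcal F$. An in-face step never leaves $\mathcal F$. Now (ii) follows from (5). ∎

The construction depends on an exactly invariant subspace, and a general convex solver would find $Z^*$. The next result does not depend on how the algorithm works.

## 3 A Lower Bound for All Polynomial-Time Methods

We use the following hypothesis of Manurangsi [16, Hypothesis 3 and Lemma 4]. It is weaker than the original Exponential Time Hypothesis, which is reported in [16] to have been refuted and which we do not use.

**Almost-Exponential Time Hypothesis (Almost-ETH).** *For every $\beta>0$, no deterministic algorithm decides the satisfiability of 3SAT formulas with $N$ clauses in time $O(2^{N^{1-\beta}})$.*

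**Theorem 2.** *Assume Almost-ETH, and fix $\eta\in(0,1]$, $p\ge2$ and $r_0\ge3$. There is $\kappa>0$ such that no deterministic algorithm with running time $\exp(O((\ln n)^{1+\kappa}))$ can, given an $n\times n$ instance of (1) and an integer $r\ge r_0$, distinguish between*

$$
\text{(Yes)}\quad g(1)\le\frac{\delta^2}{r^p}\qquad\text{and}\qquad\text{(No)}\quad g(r)>\frac{\delta^2}{r(\ln r)^{1+\eta}} .
$$

*This holds even for inputs with $\delta=1$, $X=I$, $\ln n\le r\le n$ and $(\ln r)^2\le(\ln n)^\eta$.*

On these inputs the No case also gives $g(r)>\delta^2/(r(\ln n)^\eta)$. The value $f^*$ will be known explicitly. Hence an algorithm that always returns a feasible matrix of rank at most $r$, and that attains either of these two gaps in the Yes case, would distinguish the cases.

**Corollary 1.** *Assume Almost-ETH, and fix $C\ge1$, $\eta\in(0,1]$ and $p\ge1$. Consider a deterministic method that, on every instance, computes a feasible rational $Z^k$ with $f(Z^k)-f^*\le C\delta^2/k$ in time polynomial in $k$ and the input size. Then for infinitely many $k$ there is an instance with $g(1)\le\delta^2/k^p$ on which*

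$$
\operatorname{rank}(Z^k)>\frac{k}{(\ln k)^{1+\eta}} .
$$

**Proof:** Suppose not. Apply Theorem 2 with parameters $\eta/2$, $2p$ and a large $r_0$, and run the method with $k:=\lceil Cr(\ln r)^{1+\eta/2}\rceil$. Then $k\le r^2$ and $k/(\ln k)^{1+\eta}\le r$. In the Yes case $g(1)\le k^{-p}$, so $\operatorname{rank}(Z^k)\le r$. In the No case $C/k<g(r)$, so $\operatorname{rank}(Z^k)>r$. This distinguishes the cases in polynomial time. ∎

### 3.1 Completing the identity matrix

With $X=I$, problem (1) becomes a matrix version of the Motzkin–Straus program [17].

**Lemma 1.** *Let $X=I$ and $\delta=1$, and let $\Omega$ be symmetric and contain the diagonal. Then $f^*=\frac n2-1+\frac1{2n}$, and the following hold.*

*(a) If there are $K$ indices among which no off-diagonal entry is observed, then $g(1)\le1/(2K)$.*

*(b) Let $\theta\in(0,1]$. If $\|Y_\Omega\|_F^2\ge\theta\|Y\|_F^2$ for all $Y\succeq0$ of rank at most $r$, then $g(r)\ge\frac\theta{4r}-\frac1{2n}$.*

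**Proof:** We have $f(Z)=\frac n2-\operatorname{Tr}Z+\frac12\|Z_\Omega\|_F^2$. Since $\|Z_\Omega\|_F^2\ge(\operatorname{Tr}Z)^2/n$ and $\operatorname{Tr}Z\le1$, the matrix $I/n$ is optimal. This gives $f^*$, and

$$
f(Z)-f^*+\tfrac1{2n}=1-\operatorname{Tr}Z+\tfrac12\|Z_\Omega\|_F^2 . \tag{6}
$$

For (a), take $Z=uu^T$, where $u$ is the normalized indicator vector of the $K$ indices.

For (b), let $Z=\sum_{j\le r}\sigma_ju_jv_j^T$ be an SVD of a feasible matrix. Put $s:=\sum_j\sigma_j\le1$ and $Y:=\sum_j\sigma_ju_ju_j^T$. Then

$$
\|Z-Y\|_F^2=\sum_j\sigma_j^2\|u_j-v_j\|^2\le2(s-\operatorname{Tr}Z).
$$

So the right side of (6) is at least

$$
1-s+\tfrac12\|Z-Y\|_F^2+\tfrac12\|Z_\Omega\|_F^2\ \ge\ 1-s+\tfrac14\|Y_\Omega\|_F^2\ \ge\ 1-s+\frac{\theta s^2}{4r}\ \ge\ \frac\theta{4r}.\qquad∎
$$

### 3.2 The observation pattern of a formula

Consider a formula with $N$ clauses over $\pm1$-valued variables. Each clause has three literals, not necessarily on distinct variables. Call the formula *$\gamma$-unsatisfiable* if every assignment violates at least $\gamma N$ clauses.

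Let $t\ge1$ and $\varepsilon\in(0,1]$, and let $S_1,\dots,S_K$ be sets of clauses with

$$
|S_q|=\frac Nt,\qquad |S_q\cap S_{q'}|\le(1+\varepsilon)\frac N{t^2}\quad\text{for }q\ne q'. \tag{7}
$$

The row and column indices are the pairs $v=(q,a_v)$, where $a_v$ is an assignment to the variables of $S_q$ that satisfies all clauses of $S_q$. We write $S_v:=S_q$. The entry $(v,w)$ is observed if $v$ and $w$ have the same $q$, or if $a_v$ and $a_w$ disagree on some variable. This is the conflict graph of Feige et al. [8], formed with large sets of clauses in the spirit of [1, 16].

**Proposition 1.** *For every $\gamma\in(0,1]$ there is $c_\gamma\in(0,1]$ with the following property. If the formula is $\gamma$-unsatisfiable and $r\ge2$, then every $Y\succeq0$ with $\operatorname{rank}(Y)\le r$ and $\|Y\|_F=1$ satisfies*

$$
\varepsilon+t^2\|Y_\Omega\|_F^2\ \ge\ \frac{c_\gamma}{\ln r}.
$$

The rank enters only through its logarithm, which is what makes Theorem 2 nearly tight. We prove the proposition in two steps. A matrix $Y$ with little mass on $\Omega$ yields almost commuting $r\times r$ matrices, one for each variable. These matrices are then rounded to an assignment.

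### 3.3 Constructing almost commuting matrices

A *reflection* is a symmetric orthogonal matrix. Suppose that each variable $x$ has a reflection $O_x$. For a clause $c$ with variables $x_1,x_2,x_3$, let $\beta_l$ be the value of $x_l$ that falsifies the $l$-th literal, and set

$$
F_c:=P_1P_2P_3,\qquad P_l:=\tfrac12(I+\beta_lO_{x_l}).
$$

To *sample a variable* means to take the variable of a uniformly random literal of a uniformly random clause.

Let $B$ be a symmetric $r\times r$ matrix with $\|B\|_F=1$. We call $(B,\{O_x\})$ a *$\xi$-solution of order $r$* if, for independently sampled variables $x,y$ and a uniform clause $c$,

$$
\|[O_x,B]\|_{L2}\le\xi,\qquad \|[O_y,O_xB]\|_{L2}\le\xi,\qquad \|F_cB\|_{L2}\le\xi . \tag{8}
$$

**Lemma 2.** *For any $A_1,A_2\succeq0$ there is an orthogonal projection $\Pi$ with*

$$
\|A_1-(A_1+A_2)\Pi\|_F^2=\|A_1(I-\Pi)\|_F^2+\|A_2\Pi\|_F^2\le A_1\bullet A_2 .
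$$

**Proof:** The equality holds for every orthogonal projection. Let $\Pi$ project onto the positive eigenspace of $A_1-A_2$. In the corresponding block form the off-diagonal blocks agree:

$$
A_1=\begin{pmatrix}P&R\\R^T&Q\end{pmatrix},\qquad A_2=\begin{pmatrix}P'&R\\R^T&Q'\end{pmatrix},\qquad P\succeq P'\succeq0,\quad Q'\succeq Q\succeq0 .
$$

Thus $A_1\bullet A_2\ge\|P'\|_F^2+2\|R\|_F^2+\|Q\|_F^2$, which is the claim. ∎

**Lemma 3.** *Let $Y\succeq0$ have rank at most $r$ and $\|Y\|_F=1$, and put $\zeta^2:=\varepsilon+t^2\|Y_\Omega\|_F^2$. Then the formula has a $C_0\zeta$-solution of order $r$, where $C_0$ is an absolute constant.*

**Proof:** Write $Y_{vw}=y_v^Ty_w$ with $y_v\in\mathbb R^r$. For a set $U$ of indices let $B(U):=\sum_{v\in U}y_vy_v^T$, so that

$$
B(U)\bullet B(U')=\sum_{v\in U,\ w\in U'}Y_{vw}^2 . \tag{9}
$$

Let $B$ be the sum over all indices. Then $\|B\|_F=1$.

*Step 1: restricting to one or two clauses changes $B$ little.* Let $U_c:=\{v:c\in S_v\}$. Draw independent uniform clauses $c,c'$, and set $A:=t^2B(U_c\cap U_{c'})$. By (7), both $tB(U_c)$ and $A$ have mean $B$.

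The probability that $v,w\in U_c$ is always at most $1/t$. It is at most $(1+\varepsilon)/t^2$ when $(v,w)\notin\Omega$. Computing second moments with (9) gives

$$
\begin{aligned}
\|tB(U_c)-B\|_{L2}^2&\le\varepsilon+t\|Y_\Omega\|_F^2\le\zeta^2,\\
\|A-B\|_{L2}^2&\le(1+\varepsilon)^2-1+t^2\|Y_\Omega\|_F^2\le3\zeta^2 .
\end{aligned} \tag{10}
$$

*Step 2: the reflections.* For each variable $x$, choose a clause $c_x$ that minimizes $\|tB(U_{c_x})-B\|_F$ among the clauses containing $x$. Put

$$
C_x^\pm:=tB(\{v\in U_{c_x}:a_v(x)=\pm1\}).
$$

Pairs that disagree on $x$ are observed, so $C_x^+\bullet C_x^-\le\zeta^2$. Apply Lemma 2 to $(C_x^+,C_x^-)$ and set $O_x:=2\Pi-I$. Then

$$
\|(O_x\mp I)C_x^\pm\|_F\le2\zeta . \tag{11}
$$

*Step 3: the reflections agree with the local assignments.* Let $x_1,\dots,x_6$ be the variables of the literals of $c$ and $c'$. For $\alpha\in\{\pm1\}^6$ let

$$
A_\alpha:=t^2B(\{v\in U_c\cap U_{c'}:\ a_v(x_l)=\alpha_l\text{ for all }l\}),
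$$

so that $A=\sum_\alpha A_\alpha$. We claim that

$$
\|(O_{x_l}-\alpha_lI)A_\alpha\|_{L2}\le12\zeta\qquad\text{for all }l\text{ and }\alpha . \tag{12}
$$

Fix $l$, write $x=x_l$, and let $A^\pm$ be the sum of the $A_\alpha$ with $\alpha_l=\pm1$. Only observed pairs contribute to the inner products below, and $\Pr[v\in U_c\cap U_{c'}]=t^{-2}$. So (9) gives

$$
\mathbb E[A^+\bullet C_x^-+A^-\bullet C_x^+]\le\zeta^2,\qquad \mathbb E[A_\alpha\bullet(A-A_\alpha)]\le\zeta^2 . \tag{13}
$$

Let $D^\pm:=A^\pm-C_x^\pm$. Inner products of positive semidefinite matrices are nonnegative, so

$$
\begin{aligned}
\|D^+\|_F^2+\|D^-\|_F^2&=\|D^++D^-\|_F^2-2D^+\bullet D^-\\
&\le\|A-tB(U_{c_x})\|_F^2+2(A^+\bullet C_x^-+A^-\bullet C_x^+).
\end{aligned}
$$

By (10) and the choice of $c_x$, we have $\|A-tB(U_{c_x})\|_{L2}\le(\sqrt3+1)\zeta$. With (13), this gives $\|D^\pm\|_{L2}\le4\zeta$. Then (11) gives $\|(O_x\mp I)A^\pm\|_{L2}\le10\zeta$.

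Now choose the sign that matches $\alpha_l$, and apply Lemma 2 to $(A_\alpha,A^\pm-A_\alpha)$. By (13) there is a random projection $\Pi'$ with $\|A_\alpha-A^\pm\Pi'\|_{L2}\le\zeta$. Since $\|O_x\mp I\|\le2$, the claim (12) follows.

*Step 4: verifying (8).* All constants in this step are absolute.

By (12), $O_{x_l}A$ is within $O(\zeta)$ in $\|\cdot\|_{L2}$ of the symmetric matrix $\sum_\alpha\alpha_lA_\alpha$. Hence $\|[O_{x_l},A]\|_{L2}=O(\zeta)$.

Applying (12) twice shows that $O_{x_l}O_{x_{l'}}A$ and $O_{x_{l'}}O_{x_l}A$ are both within $O(\zeta)$ of $\sum_\alpha\alpha_l\alpha_{l'}A_\alpha$. Hence $\|[O_{x_{l'}},O_{x_l}]A\|_{L2}=O(\zeta)$.

Applying (12) three times shows that $F_cA_\alpha$ is within $O(\zeta)$ of $\prod_{l\le3}\frac{1+\beta_l\alpha_l}2\,A_\alpha$. This matrix is zero. Indeed, its coefficient vanishes unless $\alpha$ falsifies $c$, and in that case $A_\alpha=0$. Hence $\|F_cA\|_{L2}=O(\zeta)$.

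By (10) we may replace $A$ by $B$ in all three estimates. Finally, use the identity

$$
[O_y,O_xB]=[O_y,O_x]B+O_x[O_y,B]
$$

and average over $l\in\{1,2,3\}$ and $l'\in\{4,5,6\}$. ∎

### 3.4 Rounding to an assignment

**Lemma 4.** *Suppose that the formula has a $\xi$-solution of order $r$. Then for every integer $J\ge1$, some assignment violates at most a fraction $6\sqrt{2(\ln r)/J}+13J\xi^2$ of the clauses.*

The proof is in Appendix A. It combines the sequential measurement of almost commuting operators, used by Kempe et al. [14], with the entropy argument of correlation rounding [3, 4]. For our purpose it is important that the second term is linear in $J$.

**Proof of Proposition 1:** Apply Lemmas 3 and 4 with $J:=\lceil288(\ln r)/\gamma^2\rceil$. They give $\gamma\le\gamma/2+13JC_0^2\zeta^2$. Hence $\zeta^2$ is at least an absolute constant times $\gamma^3/\ln r$. ∎

### 3.5 Proof of Theorem 2

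We use Dinur's PCP theorem [7] in the form stated in [16, Theorem 6]. For some constant $\gamma>0$, a polynomial-time reduction maps a 3SAT formula with $N_0$ clauses to one with $N\le N_0(\ln N_0)^{O(1)}$ clauses. Satisfiable formulas map to satisfiable ones, and all others map to $2\gamma$-unsatisfiable ones.

We may assume that $\eta$ is rational, since decreasing it strengthens the theorem. We may also assume that $N$ exceeds any given constant. Set

$$
\sigma:=\eta^2/18,\qquad t:=\lceil N^\sigma\rceil,\qquad r:=2^{\lceil N^{\eta/6}\rceil},\qquad K:=2^{\lceil\sqrt N\rceil}.
$$

Choose a rational $\varepsilon$ between $c_\gamma/(4\ln r)$ and $c_\gamma/(2\ln r)$. Repeat fewer than $t$ clauses so that $t$ divides $N$. This at most doubles $N$, so an unsatisfiable formula remains $\gamma$-unsatisfiable. Put $\ell:=N/t$.

*Constructing the sets.* Identify the clauses with $\{1,\dots,\ell\}\times\{1,\dots,t\}$. Identify each word in $\{1,\dots,t\}^\ell$ with its graph, which is a set of $\ell$ clauses. By the Chernoff bound, the fraction of words that agree with a given word in more than $(1+\varepsilon)\ell/t$ positions is at most

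$$
\exp\big(-\varepsilon^2N/(3t^2)\big)\le\exp\big(-\Omega(N^{5/9})\big)<1/K .
$$

A greedy scan of all words therefore finds $K$ sets satisfying (7).

If some $S_q$ has no satisfying assignment, the formula is unsatisfiable and we stop. Otherwise form the pattern of Section 3.2, with $X=I$ and $\delta=1$. Its order satisfies $K\le n\le K8^\ell$, so

$$
\Omega(\sqrt N)\le\ln n\le O(N^{1-\sigma}).
$$

For large $N$, all the restrictions on $r$ and $n$ in the theorem hold, and $K\ge r^p$. The construction takes time $\exp(O(N^{1-\sigma}\ln N))$.

*Satisfiable formulas.* The restrictions of a satisfying assignment give $K$ indices with no observed off-diagonal entry. By Lemma 1(a), $g(1)\le r^{-p}$.

*Unsatisfiable formulas.* By Proposition 1, Lemma 1(b) applies with $\theta=c_\gamma/(2t^2\ln r)$. Since $t^2=O((\ln r)^{2\eta/3})$ and $n\ge r^2$, for large $N$ we obtain

$$
g(r)\ge\frac{c_\gamma}{8t^2r\ln r}-\frac1{2n}>\frac1{r(\ln r)^{1+\eta}} .
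$$

Take $\kappa:=\sigma$. An algorithm as in the theorem would decide the original formula in time $\exp(O(N^{1-\sigma^2}))$. This is $O(2^{N_0^{1-\sigma^2/2}})$, contradicting Almost-ETH. ∎

## 4 Improving the Tradeoff in Quasi-Polynomial Time

A convex combination of rank-one matrices can be reduced to rank $r$ by sampling, at the cost of a variance term of order $1/r$. Algorithm 1 adds a bound on this variance to the objective. The bound contains the nonconvex term $\sum_{(i,j)\in\Omega}P_{ii}Q_{jj}$. We linearize this term by guessing a small sample of columns, as Lipton et al. [15] do for bimatrix games.

---

**Algorithm 1** (for $\delta=1$ and integers $t\ge1$, $r\ge4$)

Set $h:=\lfloor r/2\rfloor$ and $s:=\lceil2t^2\ln(4m)\rceil$.

1. For each sequence $j_1,\dots,j_s$ of column indices, set
$$w_i:=\frac1s\,|\{l:(i,j_l)\in\Omega\}|+\frac1{2t}\qquad(i=1,\dots,m)$$
and solve
$$
\begin{aligned}
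\min\quad& f(Z)+\frac1h\Big(\sum_iw_iP_{ii}-\|Z_\Omega\|_F^2\Big)\\
\text{s.t.}\quad& W=\begin{pmatrix}P&Z\\Z^T&Q\end{pmatrix}\succeq0,\quad \operatorname{Tr}W\le2,\quad \sum_{j:(i,j)\in\Omega}Q_{jj}\le w_i\ \text{ for all }i.
\end{aligned} \tag{14}
$$
Keep the solution $W$ with the smallest objective value $\phi$.
2. Write $W=\sum_kz_kz_k^T$ with orthogonal vectors $z_k=(a_k;b_k)$ of nonincreasing norm.
3. For $l=1,\dots,h$, draw $(x^l;y^l):=\sum_{k>h}\pm z_k$ with independent uniform signs. Return
$$\hat Z:=\sum_{k\le h}a_kb_k^T+\frac1h\sum_{l\le h}x^l(y^l)^T .$$

---

Problem (14) is convex, because $\|Z_\Omega\|_F^2$ has total coefficient $\frac12-\frac1h\ge0$.

**Theorem 3.** *Algorithm 1 solves $n^{\lceil2t^2\ln(4m)\rceil}$ convex problems and returns a feasible $\hat Z$ of rank at most $r$ with*

$$
\mathbb Ef(\hat Z)-f^*\le g(1)+\delta^2\Big(\frac3{tr}+\frac{27}{r^2}\Big).
$$

**Proof:** Let $uv^T$ attain $g(1)$, with $\|v\|=1$ and $\|u\|\le1$. Put $d_i:=\sum_{j:(i,j)\in\Omega}v_j^2$. Sample $j_1,\dots,j_s$ independently with probabilities $v_j^2$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ we have $d_i\le w_i\le d_i+1/t$ for all $i$. For such a sequence $(u;v)(u;v)^T$ is feasible in (14), so

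$$
\phi\le f(uv^T)+\frac1{th}. \tag{15}
$$

The output has rank at most $2h\le r$. Since $\|ab^T\|_{N1}\le\frac12\|(a;b)\|^2$ and the $z_k$ are orthogonal, we always have $\|\hat Z\|_{N1}\le\frac12\operatorname{Tr}W\le1$. Also $\mathbb E\hat Z=Z$.

Let $P',Z',Q'$ be the blocks of $W':=\sum_{k>h}z_kz_k^T$. The eigenvalues of $W'$ are at most $2/h$ and sum to at most $2$. Hence $\|Z'\|_F^2\le\frac12\|W'\|_F^2\le2/h$. Expanding the random signs gives

$$
\operatorname{Var}(x_i^ly_j^l)\le P'_{ii}Q'_{jj}+(Z'_{ij})^2 .
$$

Since $W-W'\succeq0$, the Cauchy–Schwarz inequality gives $|Z_{ij}-Z'_{ij}|+\sqrt{P'_{ii}Q'_{jj}}\le\sqrt{P_{ii}Q_{jj}}$. Using also $|Z_{ij}|\le\sqrt{P_{ii}Q_{jj}}$, we find

$$
P'_{ii}Q'_{jj}\le\Big(\sqrt{P_{ii}Q_{jj}}-|Z_{ij}|+|Z'_{ij}|\Big)^2\le2(P_{ii}Q_{jj}-Z_{ij}^2)+2(Z'_{ij})^2 .
$$

The constraints of (14) give $\sum_{(i,j)\in\Omega}P_{ii}Q_{jj}\le\sum_iw_iP_{ii}$. Therefore

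$$
\mathbb Ef(\hat Z)=f(Z)+\frac1{2h}\sum_{(i,j)\in\Omega}\operatorname{Var}(x_i^1y_j^1)\le\phi+\frac3{h^2}. \tag{16}
$$

Combine (15) and (16), and use $h\ge r/3$. ∎

For $r\ge t$ the excess over $g(1)$ is at most $30\delta^2/(tr)$. The number of convex problems is quasi-polynomial whenever $t$ is polylogarithmic.

The proof also gives a deterministic test. For $\delta=1$ and $r\ge t$, (15) and (16) show that

$$
g(r)\le\phi+\frac3{h^2}-f^*\le g(1)+\frac{30}{tr}.
$$

Take $t:=\lceil100(\ln r)^{1+\eta}\rceil$ and let $r_0$ be large. Approximating $\phi$ by the ellipsoid method then separates the two cases of Theorem 2 in time $\exp((\ln n)^{O(1)})$. So that problem is not NP-hard unless NP has quasi-polynomial-time algorithms.

**Summary Conclusions.** A unique rank-one optimal solution does not let exact in-face runs improve the worst-case maximum rank in (2) by more than a constant factor. Under Almost-ETH, a nearly optimal rank-one solution does not let any deterministic polynomial-time method gain a factor $(\ln n)^\eta$, whereas quasi-polynomial time gains every polylogarithmic factor once the rank exceeds that factor. We have not ruled out smaller unbounded gains in polynomial time. Our instances have $f^*$ large compared with $\delta^2$, and their patterns are adversarial. A guarantee that explains the low ranks observed in [9] must therefore use more than the existence of a good low-rank solution, for example random sampling or a small residual.

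## A Appendix - Proof of Lemma 4

**A random process.** Set $G_0:=B$. Given $G_j$ with $\|G_j\|_F=1$, sample a fresh variable $x^{j+1}$. Choose a sign $s=\pm1$ with probability $\|\frac12(I+sO_{x^{j+1}})G_j\|_F^2$. Let $G_{j+1}$ be the matrix $\frac12(I+sO_{x^{j+1}})G_j$, rescaled to unit Frobenius norm.

The matrices $\rho_j:=G_j^TG_j$ are positive semidefinite with trace one. They form a martingale, because the two projections $\frac12(I\pm O_x)$ sum to $I$. In particular $\mathbb E\rho_j=B^2$.

The entropy $\operatorname{Ent}(\rho):=-\operatorname{Tr}(\rho\ln\rho)$ of such a matrix lies in $[0,\ln r]$. The matrix Pinsker inequality [21] states that

$$
\operatorname{Tr}\big(\rho'(\ln\rho'-\ln\rho)\big)\ge\tfrac12\|\rho'-\rho\|_{N1}^2
$$

for positive semidefinite $\rho,\rho'$ of trace one. With the martingale property it gives

$$
\mathbb E\operatorname{Ent}(\rho_j)-\mathbb E\operatorname{Ent}(\rho_{j+1})\ge\tfrac12\mathbb E\|\rho_{j+1}-\rho_j\|_{N1}^2 .
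$$

Summing over $j<J$, we may fix an index $j<J$ with

$$
\mathbb E\|\rho_{j+1}-\rho_j\|_{N1}\le\sqrt{2(\ln r)/J}. \tag{17}
$$

**The commutators stay small.** We claim that, for a freshly sampled variable $x$,

$$
\|[O_x,G_j]\|_{L2}^2\le3J\xi^2 . \tag{18}
$$

Given $x^1,\dots,x^j$, a sign sequence $s$ has probability $\|\Gamma_sB\|_F^2$, where

$$
\Gamma_s:=2^{-j}(I+s_jO_{x^j})\cdots(I+s_1O_{x^1}).
$$

For that sequence $G_j$ is the normalization of $\Gamma_sB$. So the left side of (18) equals $\mathbb E\sum_s\|[O_x,\Gamma_sB]\|_F^2$.

Expand $\Gamma_s$ in the monomials $\prod_{i\in T}s_i$, which are orthogonal on $\{\pm1\}^j$. The last expression becomes $\|[O_x,WB]\|_{L2}^2$, where $W:=R_j\cdots R_1$ and each $R_i$ is independently $I$ or $O_{x^i}$ with probability $1/2$.

The map $\Phi(H):=\mathbb E[R_1HR_1]=\frac12(H+\mathbb E_y[O_yHO_y])$ is self-adjoint on $r\times r$ matrices, with spectrum in $[0,1]$. Since $1-\lambda^j\le j(1-\lambda)$ on $[0,1]$, every fixed matrix $H$ satisfies

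$$
\mathbb E\|[W,H]\|_F^2=2H\bullet(H-\Phi^j(H))\le2j\,H\bullet(H-\Phi(H))=\frac j2\,\mathbb E_y\|[O_y,H]\|_F^2 .
$$

Apply this to $H=B$ and to $H=O_xB$, noting that $x$ is independent of $W$. The identity

$$
[O_x,WB]=O_x[W,B]-[W,O_xB]+W[O_x,B]
$$

and (8) then give $\|[O_x,WB]\|_{L2}\le(\sqrt{2j}+1)\xi$. Since $(\sqrt{2j}+1)^2\le3(j+1)\le3J$, this proves (18).

**Most variables are nearly determined.** Put $\mu_x:=O_x\bullet\rho_j\in[-1,1]$. Condition on $G_j$ and on $x=x^{j+1}$, and let $s$ be the next sign. Then

$$
\mathbb E_s[s\,O_x\bullet\rho_{j+1}]=(O_xG_j)\bullet(G_jO_x)=1-\tfrac12\|[O_x,G_j]\|_F^2 .
$$

On the other hand, $s\,O_x\bullet\rho_{j+1}\le|\mu_x|+\|\rho_{j+1}-\rho_j\|_{N1}$. Taking expectations and using (17) and (18) yields

$$
\mathbb E(1-|\mu_x|)\le\sqrt{2(\ln r)/J}+\tfrac32J\xi^2 . \tag{19}
$$

**The assignment.** Give each variable $x$ the sign of $\mu_x$, with value $+1$ if $\mu_x=0$. Suppose that this assignment violates a clause $c$ with variables $x_1,x_2,x_3$. Then the projections in $F_c=P_1P_2P_3$ satisfy

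$$
\|(I-P_l)G_j^T\|_F^2=(I-P_l)\bullet\rho_j=\tfrac12(1-|\mu_{x_l}|).
$$

Multiply the identity $I=F_c+(I-P_1)+P_1(I-P_2)+P_1P_2(I-P_3)$ on the right by $G_j^T$. The triangle and Cauchy–Schwarz inequalities give

$$
1\le4\|F_cG_j^T\|_F^2+2\sum_{l\le3}(1-|\mu_{x_l}|).
$$

The right side is nonnegative for every clause, so its mean over a uniform clause bounds the violated fraction. Since $\mathbb E\rho_j=B^2$, we have $\mathbb E\|F_cG_j^T\|_F^2=\|F_cB\|_{L2}^2\le\xi^2$. By (19), the expected fraction of violated clauses is at most

$$
4\xi^2+6\sqrt{2(\ln r)/J}+9J\xi^2\ \le\ 6\sqrt{2(\ln r)/J}+13J\xi^2 .
$$

Some outcome of the process does at least this well. ∎
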